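# A Cubic Convexity Threshold for Rate-Limited Adaptive Control Barrier Functions with Projected Estimates and Lipschitz Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite adaptive control barrier functions achieve safety with an untightened constraint and an estimate confined to the parameter set, but their adaptation gain is singular at the safety boundary. This paper determines what remains possible when such an estimate moves with speed at most $L$. We consider a barrier constraint with a linear class-$\mathcal K$ function and a constant margin, a compact convex parameter set of dimension at least two, and a safety regressor that is Lipschitz in time. Persistence of excitation is not assumed.

There are three main results. (i) For $L$ above an explicit floor, the least worst-case margin over all causal adaptation laws is given, up to universal factors in $L$, by a formula in the modulus of convexity of the parameter set. (ii) Zero margin is possible at a finite rate if and only if the regressor norm has a positive lower bound and the set is 3-uniformly convex. Thus $\ell_q$ balls qualify exactly for $1<q\le3$, and polytopes never do. For regressors bounded above and away from zero with $k$ bounded derivatives, the exponent 3 becomes $k+2$. (iii) An explicit law attains the formula. With exact derivative measurements, it keeps the barrier within $O(L^{-2})$ of its known-parameter evolution while the constraint is active. The standard margin for gradient adaptation has order $L^{-1}$.

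## 1 Introduction

A control barrier function (CBF) turns a state constraint into an inequality on the input [2]. When the model contains unknown parameters, a robust filter enforces this inequality for the worst case [3], whereas an adaptive filter enforces it for a moving estimate. The safety of an adaptive filter therefore depends on how fast the estimate can move.

Taylor and Ames [4] introduced adaptive CBFs with a gradient update. Lopez, Slotine, and How [5] allowed the state to approach a boundary that is tightened by a margin inversely proportional to the adaptation gain. They also pointed out the resulting tradeoff between conservatism and adaptation rate. A margin of this form remains in the unmatched CBFs of Lopez and Slotine [6] and in the high-order tuners of Mirtaba and Cohen [7]. Identification reduces the tightening when the data are informative [5, 8].

Kamaldar [1] removed the margin by deriving the update from a logarithmic barrier. The resulting composite adaptive CBF (CaCBF) is safe without excitation [1, Thm. 3]. Because its estimate stays in the parameter set, it also accepts every input that the robust filter accepts [1, Thm. 6]. However, its gain grows like the reciprocal of the barrier. A uniform bound on the adaptation rate is stated in [1, Cor. 2]. We ask when any adaptation law can have all three properties: safety without a margin, an estimate in the parameter set, and a bounded rate.

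The answer depends on the shape of the parameter set. Curvature is known to reduce regret in online linear optimization [10–12], and safety without a margin amounts to a bound on an exponentially weighted regret. The exponent 3 also appears in Dekel et al. [11], as the point at which their regret bound stops improving on $\sqrt T$. Those works concern discrete-time learners with no speed limit. In safe control, Saligrama [9] proves regret lower bounds caused by a shortage of information. Our lower bounds hold with exact measurements.

The contributions are as follows. We construct a law with rate $L$ whose margin and conservatism are $O(L^{-2})$ for Lipschitz regressors (Theorem 1). We prove a matching lower bound on the margin for every causal law whose estimate stays in the parameter set (Theorem 2). The two bounds differ only by a universal factor in $L$, whatever the set and the dimension. They yield the cubic threshold (Theorem 3), which we then extend to smoother regressors (Theorem 4).

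We also give a smooth system that satisfies all assumptions of [1], but for which no safe law has a uniformly bounded rate over a compact set of strictly safe initial states (Example 2). Hence [1, Cor. 2] needs an additional hypothesis, and changing the adaptation law cannot remove this need.

Section 2 states the problem, Section 3 presents the law, and Section 4 contains the main proofs. Section 5 compares the results with earlier ones, Section 6 gives examples, and Section 7 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\Pi$ is the Euclidean projection onto the parameter set $\Theta$. We write $a_+\triangleq\max\{a,0\}$ and $\operatorname{sat}(a)\triangleq\max\{-1,\min\{1,a\}\}$. The relation $A\asymp B$ means that $A/B$ lies between two positive constants. Differential relations hold almost everywhere.

## 2 Problem Formulation

Consider the system
$$\dot x=f(x)+F(x)\theta_*+G(x)u, \tag{1}$$
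where $f,F,G$ are known and $\theta_*\in\mathbb R^p$ is constant and unknown. The safe set is $\mathcal C\triangleq\{x:h(x)\ge0\}$, where $h$ is continuously differentiable. The *safety regressor* is the row vector $\psi\triangleq L_Fh$. We write $h(t)$ and $\psi(t)$ for values along a trajectory.

**(B1)** $\theta_*\in\Theta$, where $\Theta\subset\mathbb R^p$ is a known compact convex set with nonempty interior and diameter $D$, and $p\ge2$.

Given an estimate $\hat\theta$, a gain $\alpha>0$, and a *margin* $\mu\ge0$, the filter accepts every input that satisfies
$$L_fh+\psi\hat\theta+L_Gh\,u\ge-\alpha(h-\mu). \tag{2}$$
The CaCBF constraint has $\mu=0$. With $\tilde\theta\triangleq\hat\theta-\theta_*$, inequality (2) reads
$$\dot h\ge-\alpha(h-\mu)-\psi\tilde\theta, \tag{3}$$
with equality when (2) is active.

**(B2)** For known constants $b\ge0$ and $\omega>0$, the signal $t\mapsto\psi(t)$ is $\omega$-Lipschitz and satisfies $\|\psi(t)\|\ge b$.

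**Remark 1.** The Lipschitz condition holds on a compact operating region if $\psi$ is Lipschitz in $x$ and the input is continuous in $(x,\hat\theta)$. Since $\hat\theta$ will lie in $\Theta$, the constant $\omega$ can be chosen independently of the adaptation law. The case $b=0$ allows the regressor to vanish. The case $b>0$ covers the three examples of [1]. It is much weaker than persistence of excitation, since it allows a constant regressor.

Every prescribed signal $\psi_{\rm d}$ satisfying (B2) is realized, with (2) active, by the fully actuated *test system*
$$\dot h=\psi\theta_*+u_0,\qquad\dot\psi=u_1,\qquad u_0=-\alpha(h-\mu)-\psi\hat\theta,\qquad u_1=\dot\psi_{\rm d}, \tag{4}$$
whose state is $(h,\psi)$, with $\psi(0)=\psi_{\rm d}(0)$.

**Definition 1.** An *adaptation law* is a deterministic rule that computes $\hat\theta(t)\in\Theta$ from the model, the past inputs, and the signals $x$ and $\dot x-f(x)-G(x)u$ on $[0,t]$. We require its closed loop with (4) to have a unique solution for as long as $h>0$. The law has *rate $L$* if $\hat\theta$ is $L$-Lipschitz in time along the trajectories that satisfy (B2).

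**Definition 2.** The pair $(L,\mu)$ is *achievable* if there exists $h_0<\infty$ with the following property. For every system (1) and barrier $h$, some law with rate $L$ keeps $h>0$ along every trajectory that satisfies $h(0)\ge h_0$, (B1), (B2), and (2). The *least margin* $\mu_*(L)$ is the infimum of the margins achievable at rate $L$.

We use the standard modulus of convexity of a set; see, for example, [16].

**Definition 3.** For $r\in[0,D]$, let
$$\Delta(r)\triangleq\min\Big\{\operatorname{dist}\Big(\tfrac{\theta_1+\theta_2}{2},\operatorname{bd}\Theta\Big):\theta_1,\theta_2\in\Theta,\ \|\theta_1-\theta_2\|=r\Big\}.$$
The set $\Theta$ is *$q$-uniformly convex* if there exists $c>0$ such that $\Delta(r)\ge cr^q$ on $[0,D]$.

The function $\Delta$ is nondecreasing, because a chord can be shortened about its midpoint. Our results are expressed through
$$M(L)\triangleq\sup_{0\le r\le D}\left\{\frac{\omega r^3}{L^2}-\frac{2b}{\alpha}\Delta(r)\right\}\ge0. \tag{5}$$
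The first term has the order of the barrier value lost while an error of size $r$ is corrected. The second has the order of the reserve that a pessimistic estimate in $\Theta$ can maintain beforehand. Finally, let $L_0\triangleq\max\{90\alpha D,\,4\omega D/b\}$ if $b>0$, and let $L_0\triangleq90\alpha D$ if $b=0$.

## 3 Rate-Limited Composite Adaptation

Let $L\ge L_0$, and define
$$\ell\triangleq\frac L{45},\qquad K\triangleq\frac{12\ell}{\omega},\qquad\epsilon\triangleq\frac1{3K\ell}=\frac{225\,\omega}{4L^2},\qquad H\triangleq\epsilon D^3,\qquad\eta\triangleq\frac{2D^2}{K}.$$
These constants satisfy
$$\ell\ge2\alpha D,\qquad\alpha H\le\frac\eta{12},\qquad\frac\eta H=\frac{6\ell}D,\qquad Kb\ge D\ \text{ if }b>0. \tag{6}$$
We use the margin
$$\mu_L\triangleq\sup_{0\le r\le D}\Big\{\epsilon r^3-\frac b\alpha\Delta(r/2)\Big\}\in[0,H]. \tag{7}$$
Since $16\epsilon=\omega/(L/30)^2$, replacing $r$ by $2r$ in (7) gives $\mu_L\le\frac12M(L/30)$.

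Let $y\triangleq\dot h-L_fh-L_Gh\,u=\psi\theta_*$, which is a measured signal. The law has an internal estimate $\xi$ and a scalar state $z$, with $\xi(0)\in\Theta$ and $z(0)=2H$. It is given by
$$\hat\theta=\Pi(\xi-K\sigma\psi^{\rm T}),\qquad\sigma=\operatorname{sat}\Big(4-\frac zH+\frac{\psi\hat\theta-y}{\eta}\Big), \tag{8}$$
$$\dot z=-\alpha(z-\mu_L)-(\psi\hat\theta-y),\qquad\dot\xi=\frac{\ell\,d}{\max\{\|d\|,R\}}, \tag{9}$$
where
$$d\triangleq\hat\theta-\xi,\qquad R\triangleq\big(\min\{z,8H-z\}/\epsilon\big)^{1/3}.$$
The state $z$ follows the barrier dynamics of an active constraint. Equation (8) is a monotone scalar equation for $\sigma$. With $\tilde\xi\triangleq\xi-\theta_*$, the composite energy is
$$U\triangleq R^2-\|\tilde\xi\|^2. \tag{10}$$

**Remark 2.** Letting the gain depend on the barrier, so that the parameter error cancels in a composite energy, is the idea of [1]. In (10), the power $2/3$ replaces the logarithm. Adding a proportional term to an integral update is classical [13], and (8) is related to optimistic and implicit updates in online learning [14, 15]. Here the proportional term compensates for the saturation of $\dot\xi$.

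## 4 Closed-Loop Analysis

The first result relates $\Delta$ to the two geometric facts that we need. Part i) is used for the upper bound, and part ii) for the lower bound.

**Lemma 1.** *Under (B1), the following hold.*

*i) Let $w\in\mathbb R^p$, $\theta_1=\Pi(w)$, and $n=w-\theta_1$. For all $\theta_2\in\Theta$,*
$$n^{\rm T}(\theta_1-\theta_2)\ge2\|n\|\,\Delta(\|\theta_1-\theta_2\|).$$

*ii) For each $r\in(0,D]$, there exist $\theta_+,\theta_-\in\Theta$ with $\|\theta_+-\theta_-\|=2r/3$ and a unit vector $\nu\perp\theta_+-\theta_-$ such that $\nu^{\rm T}(\theta_\pm-\theta)\le2\Delta(r)$ for all $\theta\in\Theta$.*

*Proof.* To prove i), let $n\ne0$. The point $\theta=\frac12(\theta_1+\theta_2)+\Delta(\|\theta_1-\theta_2\|)\,n/\|n\|$ belongs to $\Theta$. The projection inequality $n^{\rm T}(\theta-\theta_1)\le0$ is the claim.

To prove ii), write $\Delta=\Delta(r)$. Take a minimizing chord in Definition 3, and let $m$ be its midpoint. Let $z_0$ be a boundary point nearest to $m$, and let $n$ be the inner unit normal of a supporting hyperplane at $z_0$. The ball of radius $\Delta$ about $m$ lies in $\Theta$ and contains $z_0$, so $m=z_0+\Delta n$.

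Write the endpoints of the chord as $m\pm(lv+\beta n)$, where $l\ge0$ and $v\perp n$ is a unit vector. Then $|\beta|\le\Delta$ and $l^2+\beta^2=r^2/4$. Hence $\max\{l,\Delta\}>r/3$. If $\Delta\ge r/3$, take $\theta_\pm=m\pm(r/3)v$ and $\nu=n$.

Otherwise, $l>r/3$. The function $g(s)\triangleq\min\{a:z_0+sv+an\in\Theta\}$ is convex and nonnegative on its domain, which is an interval containing $[-l,l]$. Moreover, $g(\pm l)\le2\Delta$. Let $\bar g$ be the affine function that agrees with $g$ at $\pm l$. On $[-l,l]$, we have $\bar g-2\Delta\le0\le g$. Elsewhere, convexity gives $\bar g\le g$. Thus the line
$$\{z_0+sv+(\bar g(s)-2\Delta)n:s\in\mathbb R\}$$
misses the interior of $\Theta$. By the Hahn–Banach theorem, it lies in a hyperplane that also misses the interior. Let $\nu$ be the unit normal of this hyperplane that points toward $\Theta$.

The chord joining the points $z_0\pm lv+g(\pm l)n$ is parallel to the line, lies within distance $2\Delta$ of it, and has length at least $2l$. Any two of its points at distance $2r/3$ satisfy ii). ∎

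Next, we verify that the law is well defined.

**Lemma 2.** *Equation (8) has a unique solution $(\sigma,\hat\theta)$, which is locally Lipschitz in $(\xi,z,\psi,y)$. Under (B1) and (B2), equation (9) has a unique solution for as long as $0<z<8H$, and $\xi(t)\in\Theta$.*

*Proof.* Eliminating $\hat\theta$ from (8) gives an equation $\sigma=\Sigma(\sigma)$. Since $\Pi$ is monotone, $\Sigma$ is nonincreasing. It is also continuous with values in $[-1,1]$, so it has a unique fixed point. If $\sigma'=\Sigma'(\sigma')$ corresponds to other data, then
$$|\sigma-\sigma'|\le\big|(\sigma-\Sigma(\sigma))-(\sigma'-\Sigma(\sigma'))\big|=|\Sigma(\sigma')-\Sigma'(\sigma')|.$$
This proves the Lipschitz property. The right side of (9) is therefore locally Lipschitz where $R>0$.

Finally, $\dot\xi$ is a nonnegative multiple of $\hat\theta-\xi$. Thus $\xi(t)$ is a weighted average of $\xi(0)$ and past values of $\hat\theta$, all of which lie in $\Theta$. ∎

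The following theorem establishes safety, the rate bound, and a bound on conservatism.

**Theorem 1.** *Assume (B1) and (B2), and let $L\ge L_0$. Consider (1) with the law (8), (9) and any input satisfying (2) with $\mu=\mu_L$. If $h(0)\ge2H$, then:*

*i) $h(t)\ge z(t)$ and $0<z(t)<8H$ along the whole trajectory.*

*ii) $\|\dot{\hat\theta}\|\le L$.*

*iii) If (2) is active on $[t_0,t]$, then*
$$\big|h(t)-e^{-\alpha(t-t_0)}h(t_0)\big|\le\frac{450\,\omega D^3}{L^2}.$$

In iii), $e^{-\alpha(t-t_0)}h(t_0)$ is the evolution under an active constraint with the true parameter and no margin.

*Proof.* To prove i), consider the maximal interval on which $0<z<8H$, and let $s\triangleq\|\tilde\xi\|$. Lemma 2 gives $s\le D$ and $\|d\|\le D$. If $2H\le z\le6H$, then $U\ge U_0\triangleq(2^{2/3}-1)D^2$. We claim that
$$\dot U\ge-\alpha U\qquad\text{whenever }U>0\text{ and }z\notin[2H,6H]. \tag{11}$$

Suppose that $z<2H$ and $U>0$. Then $z=\epsilon R^3$ and $s<R$. Since $3K\ell\epsilon=1$, it follows from (9) that
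$$\frac R{2\ell}\dot U=K\dot z-\frac{R}{\max\{\|d\|,R\}}\,d^{\rm T}\tilde\xi. \tag{12}$$

First, let $\sigma<1$. Then (8) implies $\psi\tilde\theta<-\eta$, and (6) gives $K\dot z\ge K(\eta-2\alpha H)\ge\frac53D^2$. The last term in (12) has magnitude at most $D^2$. Hence $\dot U>0$.

Next, let $\sigma=1$. Apply part i) of Lemma 1 with $n=-(K\psi^{\rm T}+d)$, and use $\tilde\theta=d+\tilde\xi$. This yields
$$-K\psi\tilde\theta\ge\|d\|^2+d^{\rm T}\tilde\xi+2\|n\|\Delta(\|\tilde\theta\|).$$
In addition,
$$\Big(1-\frac R{\max\{\|d\|,R\}}\Big)d^{\rm T}\tilde\xi\ge-R(\|d\|-R)_+\ge-\tfrac14\|d\|^2.$$
Substituting both inequalities into (12) gives
$$\frac R{2\ell}\dot U\ge P-K\alpha\epsilon R^3,\qquad P\triangleq\tfrac34\|d\|^2+2\|n\|\Delta(\|\tilde\theta\|)+K\alpha\mu_L. \tag{13}$$

We now show that $P\ge K\alpha\epsilon s^3$. If $\|d\|\ge s/2$, then (6) implies
$$P\ge\frac{3s^2}{16}\ge\frac{s^2}{6}\ge\frac{\alpha s^3}{3\ell}=K\alpha\epsilon s^3.$$
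If $\|d\|<s/2$, then $\|\tilde\theta\|\ge s/2$, and (6) gives $\|n\|\ge Kb/2$. Thus (7) implies
$$P\ge K\big(b\Delta(s/2)+\alpha\mu_L\big)\ge K\alpha\epsilon s^3.$$
Since $R^3-s^3\le\frac32R(R^2-s^2)$, it follows from (13) that
$$\frac R{2\ell}\dot U\ge-\frac\alpha{3\ell}(R^3-s^3)\ge-\frac{\alpha R}{2\ell}U.$$
This proves (11) for $z<2H$.

For $z>6H$, replace $(z,\psi,y,\sigma)$ by $(8H-z,-\psi,-y,-\sigma)$. This leaves (8) and (9) unchanged, except that $\mu_L$ becomes $8H-\mu_L\ge\mu_L$. The preceding argument used only a lower bound on the margin, so (11) holds in this case as well.

Since $U(0)\ge U_0$, it follows from (11) that $R(t)^2\ge U(t)\ge U_0e^{-\alpha t}$. Hence $z$ cannot reach $0$ or $8H$ in finite time. Subtracting (9) from (3) gives
$$\tfrac{\rm d}{{\rm d}t}(h-z)\ge-\alpha(h-z), \tag{14}$$
which proves i).

To prove ii), note that $\sigma$ and $\hat\theta$ are locally Lipschitz in time by Lemma 2. The projection satisfies $\|\Pi w-\Pi w'\|^2\le(\Pi w-\Pi w')^{\rm T}(w-w')$. Applying this to difference quotients in (8) yields
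$$\|\dot{\hat\theta}\|^2\le(\ell+K\omega)\|\dot{\hat\theta}\|-K\dot\sigma\,\psi\dot{\hat\theta}. \tag{15}$$
Where $|\sigma|=1$, we have $\dot\sigma=0$ almost everywhere. Where $|\sigma|<1$, equation (8) gives $|\psi\tilde\theta|\le5\eta$, and thus $|\dot z|\le5\eta+8\alpha H\le6\eta$. Differentiating the second equation of (8) there gives
$$\psi\dot{\hat\theta}=\eta\dot\sigma+\zeta,\qquad\zeta\triangleq\frac\eta H\dot z-\dot\psi\tilde\theta,\qquad|\zeta|\le\frac{36\ell\eta}D+\omega D=\frac{84\ell D}K.$$
Therefore,
$$-K\dot\sigma\,\psi\dot{\hat\theta}=-K\eta\dot\sigma^2-K\dot\sigma\zeta\le\frac{K\zeta^2}{4\eta}\le882\,\ell^2.$$
In both cases, (15) implies $\|\dot{\hat\theta}\|^2\le13\ell\|\dot{\hat\theta}\|+(30\ell)^2$. Hence $\|\dot{\hat\theta}\|\le43\ell\le L$.

To prove iii), note that (14) is an equality on $[t_0,t]$. Thus $h(t)-e^{-\alpha(t-t_0)}h(t_0)=z(t)-e^{-\alpha(t-t_0)}z(t_0)$. By i), the magnitude of this quantity is at most $8H=450\,\omega D^3/L^2$. ∎

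If part iii) is not required, then the same margin is achieved without measuring $\dot x$.

**Corollary 1.** *Assume (B1) and (B2), and let $L\ge L_0$ and $h(0)>H$. Under (2) with $\mu=\mu_L$, the law*
$$\hat\theta=\Pi(\xi-K\psi^{\rm T}),\qquad\dot\xi=\frac{\ell\,(\hat\theta-\xi)}{\max\{\|\hat\theta-\xi\|,(h/\epsilon)^{1/3}\}},\qquad\xi(0)\in\Theta,$$
*has rate $L$ and keeps $h>0$.*

*Proof.* Let $R=(h/\epsilon)^{1/3}$ in (10), so that $U(0)>0$. The case $\sigma=1$ above used only $U>0$ and a lower bound on $\dot z$, which (3) supplies for $\dot h$. Hence $U(t)\ge U(0)e^{-\alpha t}>0$. Since $\Pi$ is nonexpansive, $\|\dot{\hat\theta}\|\le\ell+K\omega\le L$. ∎

**Remark 3.** These laws select their own initial estimate. If a value $\theta_0\in\Theta$ is prescribed, run (8), (9) unchanged and use $(1-\lambda)\theta_0+\lambda\hat\theta$ in (2), where $\lambda=\min\{1,Lt/D\}$. The rate is then at most $2L$. The argument for (14) gives safety if $h(0)\ge2H+D\int_0^{D/L}e^{\alpha t}\|\psi\|\,{\rm d}t$. The margin is unchanged.

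We now show that no law does substantially better.

**Theorem 2.** *Assume (B1), and let $L\ge L_0$. If $\mu<M(13L)$, then, for every adaptation law with rate $L$ and every initial value $h(0)>0$, there exist $\theta_*\in\Theta$ and a regressor satisfying (B2) for which the test system (4) reaches $h=0$. Consequently,*
$$M(13L)\le\mu_*(L)\le M(L/30). \tag{16}$$

*Proof.* Let $r\in(0,D]$, $a\triangleq r/3$, and $\tau\triangleq a/L$. Take $\theta_\pm$ and $\nu$ from Lemma 1, and let $T>0$. Apply the regressor $\psi=b\nu^{\rm T}$ on $[0,T]$. Since $\psi\theta_+=\psi\theta_-$, the two parameters produce the same measurements, and thus the same estimate $\hat\theta(T)$.

Since $\|\theta_+-\theta_-\|=2a$, we can choose $\theta_*\in\{\theta_+,\theta_-\}$ and a unit vector $v$ parallel to $\theta_+-\theta_-$ such that $v^{\rm T}\tilde\theta(T)\ge a$. For an integer $k\ge1$, continue the regressor as
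$$\psi(t)^{\rm T}=b\nu+\frac\omega{k!}(t-T)_+^k\,v,\qquad0\le t\le T+\tau. \tag{17}$$
Since $v\perp\nu$, this signal satisfies (B2) when $k=1$. Larger $k$ will be used in Theorem 4.

Suppose that $h$ stays positive. Because $\hat\theta\in\Theta$, Lemma 1 gives $\nu^{\rm T}\tilde\theta\ge-2\Delta(r)$ at all times. The rate bound gives $v^{\rm T}\tilde\theta(T+s)\ge a-Ls\ge0$ for $s\in[0,\tau]$. Integrating (3), which holds with equality, yields
$$0<h(T+\tau)\le h(0)e^{-\alpha T}+\mu+\frac{2b}\alpha\Delta(r)-e^{-\alpha\tau}\int_0^\tau\frac{\omega s^k}{k!}(a-Ls)\,{\rm d}s.$$
If this holds for every $T$, then
$$\mu+\frac{2b}\alpha\Delta(r)\ge e^{-\alpha r/(3L)}\,\frac{\omega\,(r/3)^{k+2}}{(k+2)!\,L^{k+1}}. \tag{18}$$
Let $k=1$. Since $L\ge90\alpha D$ and $162\,e^{1/270}<169$, the right side is at least $\omega r^3/(13L)^2$. Taking the supremum over $r$ gives $\mu\ge M(13L)$, which proves the first claim and the lower bound in (16). The upper bound follows from Theorem 1 and $\mu_L\le\frac12M(L/30)$. ∎

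The question posed in the introduction now has an exact answer.

**Theorem 3.** *Under (B1) and (B2), the pair $(L,0)$ is achievable for some finite $L$ if and only if $b>0$ and $\Theta$ is 3-uniformly convex. In that case, with $c\triangleq\inf_{0<r\le D}\Delta(r)/r^3$, a rate $L\ge L_0$ suffices if $L\ge30\Lambda$ and does not suffice if $L<\Lambda/13$, where*
$$\Lambda\triangleq\sqrt{\frac{\alpha\omega}{2bc}}.$$

*Proof.* Achievability is preserved when $L$ increases, so we may take $L\ge L_0$. By (5), $M(L')=0$ if and only if $bc>0$ and $L'\ge\Lambda$. If $(L,0)$ is achievable, then Theorem 2 gives $M(13L)=0$. Conversely, if $M(L/30)=0$, then $\mu_L=0$ and Theorem 1 applies. ∎

The exponent 3 reflects the single bounded derivative in (B2). To treat smoother regressors, fix an integer $k\ge1$ and consider the following assumption.

**(B3)** For known constants $0<b<\bar b$ and $\omega>0$, we have $b\le\|\psi(t)\|\le\bar b$, and $\psi,\dot\psi,\dots,\psi^{(k-1)}$ are $\omega$-Lipschitz.

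**Theorem 4.** *Assume (B1), and replace (B2) by (B3) in Definitions 1 and 2. Then $(L,0)$ is achievable for some finite $L$ if and only if $\Theta$ is $(k+2)$-uniformly convex.*

*Proof.* To prove necessity, note that (17) satisfies (B3) whenever $r/(3L)\le\min\{1,(\bar b-b)/\omega\}$. Thus (18) with $\mu=0$ gives $\Delta(r)\ge cr^{k+2}$ for small $r$ and some $c>0$. Since $\Delta$ is nondecreasing, this extends to $[0,D]$ with a smaller $c$.

To prove sufficiency, let $\Delta(r)\ge cr^{k+2}$ and fix any $h_0>0$. Define the set of parameters consistent with the data by
$$\Theta_t\triangleq\{\theta\in\Theta:\psi(s)\theta=y(s)\text{ for all }s\le t\}.$$
This set changes only when the span of the past regressors grows. Since $\psi$ is continuous and nonzero, $\Theta_t$ is constant on each of at most $p$ intervals $[0,t_1],(t_1,t_2],\dots$. Let $r_t$ be the diameter of $\Theta_t$. Let $m_t$ be the midpoint of a longest chord of $\Theta_t$, selected by a fixed rule.

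Let $\xi(0)=m_0$. Let $\xi$ move straight toward $m_t$ with a speed $\ell$ to be chosen, stopping when it arrives. Set $\hat\theta=\Pi(\xi-K\psi^{\rm T})$, now with $K=D/b$. This law has rate $\ell+K\omega$.

The point $\hat\theta$ minimizes $\psi(\theta-\xi)+\|\theta-\xi\|^2/(2K)$ over $\Theta$. Comparing it with $\theta=\xi$ gives $\psi(\hat\theta-\xi)\le0$. Call $t$ a *rest time* if $\xi(t)=m_t$. At a rest time, $\psi\tilde\xi=0$, and comparison with $\theta=\xi-\Delta(r_t)\psi^{\rm T}/\|\psi\|$ gives $\psi(\hat\theta-\xi)\le-b\Delta(r_t)/2$. With $\beta\triangleq\min\{bc/(2\alpha),\,h_0/D^{k+2}\}$, it follows from (3) that
$$\dot h\ge-\alpha(h-\beta r_t^{k+2})\ \text{ at rest times},\qquad\dot h\ge-\alpha h-|\psi\tilde\xi|\ \text{ at all times}. \tag{19}$$

The other times form fewer than $p$ intervals, which we call *trips*. A trip begins at a switching time $t_*$ at which $\xi(t_*)=m_{t_*}$. It consists of at most $p$ segments in $\Theta_{t_*}$, so it lasts at most $pr_{t_*}/\ell$.

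Suppose that $t_*>0$, and fix $t$ in the trip. The function $s\mapsto\psi(s)\tilde\xi(t)$ vanishes on $[0,t_*]$. Taylor's theorem and (B3) therefore give $|\psi(t)\tilde\xi(t)|\le\omega r_{t_*}(t-t_*)^k$. Hence the integral of $|\psi\tilde\xi|$ over the trip is at most $\omega(p/\ell)^{k+1}r_{t_*}^{k+2}$. If $t_*=0$, this integral is at most $p\bar bD^2/\ell$.

Choose $\ell$ so large that
$$e^{-\alpha pD/\ell}\ge\tfrac12,\qquad\omega(p/\ell)^{k+1}\le4^{-p}\beta,\qquad p\bar bD^2/\ell\le h_0/4.$$
We claim that $h>0$ and $h\ge4^{-j}\beta r_t^{k+2}$ at every rest time preceded by $j$ trips. This holds at $t=0$. It is preserved during rest by (19), because $r_t$ is piecewise constant and nonincreasing. During the next trip, the choice of $\ell$ and (19) give
$$h\ge\tfrac12h(t_*)-\tfrac14h(t_*)=\tfrac14h(t_*).$$
The claim follows by induction, and $h$ remains positive throughout. ∎

## 5 Comparison with Earlier Adaptive CBFs

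The gradient law $\dot{\hat\theta}=-\gamma\psi^{\rm T}$ of [5], with projection and error bound $D$, uses the margin $D^2/(2\gamma)$. If $\|\psi\|\le\bar b$, its rate is at most $\gamma\bar b$, which gives the margin $\bar bD^2/(2L)$ at rate $L$. That guarantee does not use a bound on $\dot\psi$. Theorem 1 shows that such a bound improves the order to $L^{-2}$. Theorem 2 shows that this order cannot be improved in general.

| Method | Margin or tightening | Adaptation rate |
|---|---|---|
| Gradient law [5] | $\bar bD^2/(2L)$ | at most $L$ |
| High-order tuner [7] | gradient margin and a term proportional to $\lVert\psi\rVert^2$ | set by two gains |
| CaCBF [1] | $0$ | not uniformly bounded in general (Example 2) |
| Law (8), (9) under (B2), $L\ge L_0$ | at most $M(L/30)$ | at most $L$ |
| Every law under (B2), $L\ge L_0$ | at least $M(13L)$ | at most $L$ |

Another way to achieve zero margin is to use the worst-case point $\arg\min_{\theta\in\Theta}\psi\theta$, which reproduces the robust filter. On a Euclidean ball with $b>0$, this point has bounded speed, and what Theorem 1 adds is the conservatism bound iii). On an $\ell_q$ ball with $q>2$, it is only Hölder continuous in $\psi$, with exponent $1/(q-1)$. Theorem 3 shows that a bounded rate nevertheless suffices up to $q=3$.

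**Remark 4.** The lower bounds concern constraint (2) with $\hat\theta\in\Theta$, which is the architecture of [1]. They do not apply to filters with a state-dependent tightening, such as [8]. When $b>0$, the condition $\hat\theta\in\Theta$ is essential. Without it, the signal $\psi^{\rm T}\min_{\theta\in\Theta}\psi\theta/\|\psi\|^2$ has bounded speed and reproduces the robust filter. When $b=0$, the proof of the lower bound does not use this condition.

## 6 Examples

**Example 1.** *Balls and boxes.* Fix $p$, $\alpha$, $\omega$, and $b$. For $1<q<\infty$, the modulus of convexity of the $\ell_q$ norm has exact order $r^{\max\{2,q\}}$ [17, 18]. By equivalence of norms, its unit ball satisfies $\Delta(r)\asymp r^{\max\{2,q\}}$. For $q>3$ and $b>0$, the supremum in (5) is approached at $r\asymp L^{-2/(q-3)}$. If the boundary of $\Theta$ contains a segment, then $\Delta(r)=0$ for some $r>0$. Thus (16) gives the following values as $L\to\infty$.

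| Parameter set | Regressor | Least margin $\mu_*(L)$ |
|---|---|---|
| $\ell_q$ ball, $1<q\le3$ | $b>0$ | $0$ for all large $L$ |
| $\ell_q$ ball, $3<q<\infty$ | $b>0$ | $\asymp L^{-2q/(q-3)}$ |
| Box or other polytope | $b>0$ | $\asymp L^{-2}$ |
| Any set satisfying (B1) | $b=0$ | $\asymp\omega D^3/L^2$ |

**Example 2.** *No uniform rate bound under the CaCBF quadratic program.* Theorem 2 uses a prescribed regressor. This example shows that the obstruction also arises in a fixed closed loop with the controller of [1].

Let $\Theta$ be the Euclidean unit ball, let $x,u\in\mathbb R^2$, and let
$$\dot x=3x+\begin{bmatrix}\chi(x_2)\,\theta_{*,1}\\0\end{bmatrix}+u,\qquad h=1+x_1,\qquad V=\tfrac12\|x\|^2.$$
Here $\chi$ is smooth, vanishes outside $(\frac12,1)$, and satisfies $|\chi|\le\frac15$. For $j\ge1$, it has sign $(-1)^j$ on $I_j\triangleq(\frac12+2^{-j-1},\frac12+2^{-j})$, and the areas $a_j\triangleq\int_{I_j}|\chi|$ satisfy $0<a_{j+1}\le a_j/50$. A sum of bump functions with rapidly decreasing heights has these properties.

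The pair $(u_*,\delta_*)$ minimizes $\frac12\|u\|^2+\frac1{100}\delta^2$ subject to $\delta\ge0$ and
$$3x_1+\chi\hat\theta_1+u_1\ge-h,\qquad x^{\rm T}(3x+F\hat\theta+u)\le-V+\delta.$$
Assumptions (A1)–(A5) of [1] hold because the system is fully actuated, the input weight is the identity, and the origin is strictly safe. The point $(u,\delta)=(-4x-F\hat\theta,0)$ is feasible, so
$$\delta_*\le\sqrt{50}\,\big(4\|x\|+\tfrac15\big). \tag{20}$$
Thus $V-\delta_*\to\infty$ as $\|x\|\to\infty$, uniformly in $\hat\theta\in\Theta$. This verifies (A6) of [1] with an arbitrarily large constant, and hence also the gain condition of [1, Thm. 4].

**Proposition 1.** *Let $L<\infty$. Consider any adaptation law for which this closed loop has unique solutions while $h>0$, and whose estimate is $L$-Lipschitz along them. There exist $x(0)\in\{-\frac12\}\times(0,\frac12)$ and $\theta_*\in\Theta$ for which $h$ reaches zero.*

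*Proof.* Let $x\in Q\triangleq[-1,-\frac12]\times[0,1]$. The optimality conditions give $u_*=[\lambda_1\ \ 0]^{\rm T}-\lambda_2x$, where $\lambda_1\ge0$ and $0\le\lambda_2\le\delta_*/50$. By (20), $\lambda_2\le1$.

If the barrier constraint were inactive, then $\lambda_1=0$. Its left side would be at most $2x_1+\frac15<-\frac12\le-h$, which is impossible. Hence, on $Q$,
$$\dot h=-h-\chi(x_2)\tilde\theta_1,\qquad2x_2\le\dot x_2\le3x_2. \tag{21}$$
Since $|\chi\tilde\theta_1|\le\frac25$, the state remains in $Q$ while $h>0$ and $x_2\le1$.

Suppose that $h$ stays positive, and let $T$ be the time at which $x_2=\frac12$. On $[0,T]$, we have $F=0$, so the trajectory and the estimate do not depend on $\theta_*$. Moreover, $h(T)=\frac12e^{-T}\to0$ as $x_2(0)\downarrow0$.

Choose $\varsigma\in\{-1,1\}$ with $\varsigma\hat\theta_1(T)\ge0$, and let $\theta_{*,1}=-\varsigma$. Fix $J\ge1$ with $2^{-J}L\le\frac12$, and choose $j\in\{J,J+1\}$ with $(-1)^j=\varsigma$. Let $T'$ be the time at which $x_2=\frac12+2^{-j}$.

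On $[T,T']$, we have $1\le\dot x_2\le3$. Thus $T'-T\le2^{-j}$ and $\frac12\le\varsigma\tilde\theta_1\le2$. The weight $w\triangleq e^{t-T}\varsigma\tilde\theta_1/\dot x_2$ therefore lies in $[\frac16,4]$. Integrating (21) with respect to $x_2$ gives
$$e^{T'-T}h(T')=h(T)-\int_{1/2}^{1/2+2^{-j}}\varsigma\chi w\,{\rm d}x_2\le h(T)-\frac{a_j}6+\frac{4a_j}{49}\le h(T)-\frac{a_{J+1}}{12}.$$
The right side is negative for sufficiently small $x_2(0)$, which is a contradiction. ∎

The CaCBF law is safe by [1, Thm. 3]. Its rate is therefore not uniformly bounded over the compact segment $\{-\frac12\}\times[0,\frac12]$, although the initial composite energy is bounded there. In addition, $x_2(0)=0$ gives $h(t)=\frac12e^{-t}$, so the positive lower bound on $h$ in [1, Cor. 2] also fails.

The proof of that corollary uses the maximum of the composite energy over the compact set in (A6). This maximum is finite only if that set lies in the interior of $\mathcal C$. The example does not contradict the corollary under this additional hypothesis.

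## 7 Conclusion and Future Work

For constraint (2), projected estimates, and Lipschitz regressors, the modulus of convexity of the parameter set determines the least margin at every rate $L\ge L_0$, up to universal factors in $L$. The zero margin of the CaCBF is compatible with a bounded rate exactly when $b>0$ and the set is 3-uniformly convex. For polytopes, and for regressors that may vanish, the optimal margin has order $L^{-2}$.

Three questions remain open. First, the constants in (16) have not been optimized. Second, the law in Theorem 4 uses exact set membership, and we do not know whether a law that tolerates measurement noise attains the threshold $k+2$ for $k\ge2$. Third, Corollary 1 achieves the margin without derivative measurements, but we have proved the $O(L^{-2})$ conservatism bound only with an exact measurement of $y$.
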